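\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\def\dd{\,\mathrm{d}}
\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\bT{\mathbb{T}}
\def\cP{\mathcal{P}}
\def\geo{\mathrm{geo}}
\def\reg{\mathrm{reg}}
\def\ep{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capac}{cap}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sn}[1]{\lVert #1\rVert_{\#}}
\newcommand{\inner}[2]{\langle #1|#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
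\newtheorem{example}[theorem]{Example}

\title{\textsc{Equilibrium measures and the failure of asymptotic classicality for single-mode fermionic quasi-free states}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mar\'oti-Zareczky and Mosonyi showed that two translation-invariant and gauge-invariant quasi-free states of a fermionic chain with one mode per site are asymptotically classical if their symbols are bounded away from $0$ and $1$: their regularized $(\alpha,z)$, log-Euclidean and geometric R\'enyi divergences all equal the integral of the classical divergence of the symbols. We show that this fails without that assumption, already for step functions. We consider symbols that are both $0$ on a finite union of intervals, both $1$ on another, and elsewhere lie in $(0,1)$ and have bounded log-odds ratio. For these, the classical formula remains true for the $(\alpha,z)$-divergences with $z>\alpha-1$. For the geometric R\'enyi divergences and the Belavkin--Staszewski relative entropy, the Lebesgue measure in the formula has to be replaced by the minimum of two equilibrium measures. We also find the exact value on the line $z=\alpha-1$. If the states differ and both unions are non-empty, then the last two formulas are strictly larger than the classical one, and for $z<\alpha-1$ the divergence on $n$ sites is of order $n^2$. Within this class, the regularized geometric divergence lies between the $L^1$ and the $L^2$ norm of the classical divergence of the symbols, and the exponent $2$ is optimal. The main tool is a Szeg\H o-type theorem for products of Christoffel--Darboux projections whose weights have different supports.
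\end{abstract}

\tableofcontents

\section{Introduction}

A pair of quantum states $\rho,\sigma$ can be related to a pair of probability distributions in two ways. One may measure the states, as in binary state discrimination, where the optimal error exponents are given by the Petz-type divergences $D_{\alpha,1}$ and the sandwiched divergences $D_{\alpha,\alpha}$, both members of the family $D_{\alpha,z}$ of \cite{AD}. One may also prepare the states from classical data, as $\rho=\sum_i p(i)\tau_i$ and $\sigma=\sum_i p'(i)\tau_i$ with some states $\tau_i$. For $\alpha\in(0,2]$, the smallest R\'enyi $\alpha$-divergence of $p$ and $p'$ for which this is possible is the geometric R\'enyi divergence $D_{\alpha,\geo}(\rho\|\sigma)$ \cite{Matsumoto,HM}. At $\alpha=1$ this is the Belavkin--Staszewski relative entropy \cite{BS}. For commuting states all these divergences agree.

For states of an infinite chain, the relevant quantities are the regularized divergences
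\[
D^{\reg}_{\alpha,\gamma}:=\lim_{n\to\infty}\frac1n D_{\alpha,\gamma}(\rho_n\|\sigma_n),\qquad\gamma\in(0,+\infty]\cup\{\geo\},
\]
where $\rho_n$ and $\sigma_n$ are the restrictions to $n$ consecutive sites. A translation-invariant and gauge-invariant quasi-free state of a fermionic chain with one mode per site is given by a measurable function from the torus $\bT$ to $[0,1]$, called its symbol. Let $q$ and $r$ be two symbols, let $m$ be the normalized Lebesgue measure on $\bT$, and let $d_\alpha(x)$ be the classical R\'enyi $\alpha$-divergence of the distributions $(q(x),1-q(x))$ and $(r(x),1-r(x))$. Under the assumption
\begin{equation}\label{eq:strict}
c\le q,r\le 1-c\qquad\text{for some }c>0,
\end{equation}
it is known that
\begin{equation}\label{eq:classical}
D^{\reg}_{\alpha,\gamma}=\int_{\bT}d_\alpha\dd m .
\end{equation}
This was proved for the Petz-type divergences in \cite{MHOF}, for the sandwiched ones in \cite{MO}, and for all $\gamma\in(0,+\infty]\cup\{\geo\}$ by Mar\'oti-Zareczky and Mosonyi \cite{MM}. The latter paper also treats several modes per site, where the symbols are matrices and the result depends on $\gamma$. The single-mode case is therefore called asymptotically classical there.

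Assumption \eqref{eq:strict} excludes intervals of momenta that are completely empty or completely filled. If an interval is empty in one state and filled in the other, then the states can be discriminated with super-exponentially small errors \cite{BMMZ}; see \cite{MM} for several modes. This agrees with \eqref{eq:classical}, whose right-hand side is then infinite. Since the symbol operators of the infinite chain always commute in the single-mode case, one might expect \eqref{eq:classical} to hold at least whenever $d_\alpha$ is bounded.

In this paper we show that this is false, and we find the correct formulas when the two states have the same empty and filled intervals. \emph{Throughout the paper, the chain has one mode per site, and we assume the following.}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The symbols $q$ and $r$ equal $0$ on the same set $Z_0$, and equal $1$ on the same set $Z_1$. Up to null sets, $Z_0$ and $Z_1$ are finite, possibly empty, unions of intervals, and $\Lambda:=\bT\setminus(Z_0\cup Z_1)$ has positive measure.
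\item\label{A2} For some $\lambda\ge1$, the odds ratio $\kappa:=\frac{r(1-q)}{q(1-r)}$ satisfies $\lambda^{-1}\le\kappa\le\lambda$ on $\Lambda$.
\end{enumerate}
No continuity is assumed, and the symbols may come arbitrarily close to $0$ and $1$ on $\Lambda$. The function $d_\alpha$ is bounded and vanishes outside $\Lambda$, and all $\rho_n$ and $\sigma_n$ are invertible.

Let $\nu_j$ be the density with respect to $m$ of the equilibrium measure of $\bT\setminus Z_j$, viewed as a subset of the unit circle, and let
\[
\nu:=\min\{\nu_0,\nu_1\}.
\]
Our main result (Theorem \ref{thm:geo}) is that for every $\alpha>0$,
\begin{equation}\label{eq:intro-geo}
D^{\reg}_{\alpha,\geo}=\int_{\Lambda}d_\alpha\,\nu\dd m .
\end{equation}
If $Z_0$ or $Z_1$ is a null set, then $\nu=1$ on $\Lambda$, and we recover \eqref{eq:classical}. Otherwise $\nu>1$ almost everywhere on $\Lambda$, and \eqref{eq:classical} fails unless the two states are equal. For the $(\alpha,z)$-divergences we obtain (Theorems \ref{thm:sub} and \ref{thm:geo})
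\begin{equation}\label{eq:intro-az}
D^{\reg}_{\alpha,z}=
\begin{cases}
\int_\Lambda d_\alpha\dd m,& z>\alpha-1,\\[2pt]
\int_\Lambda d_\alpha\dd m+\int_\Lambda d_2\,(\nu-1)\dd m,& z=\alpha-1.
\end{cases}
\end{equation}
If the states differ and both $Z_0$ and $Z_1$ have positive measure, then in the remaining range (Theorem \ref{thm:super})
\begin{equation}\label{eq:intro-super}
cn^2\le D_{\alpha,z}(\rho_n\|\sigma_n)\le Cn^2,\qquad 0<z<\alpha-1,
\end{equation}
for some $c,C>0$ and all large $n$. For such states, \eqref{eq:classical} thus holds exactly when $\gamma=z>\alpha-1$. For instance, the regularized Petz-type divergence is classical for $\alpha<2$, has a finite jump at $\alpha=2$, and is infinite for $\alpha>2$.

The first line of \eqref{eq:intro-az} covers the sandwiched divergences, so the strong converse exponent is still the classical one. Preparing the two states from classical data, on the other hand, can take more relative entropy per site than any measurement recovers (Corollary \ref{cor:operational}). We determine how large the gap can be: under \ref{A1}--\ref{A2},
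\[
\norm{d_\alpha}_{L^1(m)}\le D^{\reg}_{\alpha,\geo}\le\norm{d_\alpha}_{L^2(m)},
\]
and no constant multiple of an $L^p$ norm with $p<2$ is an upper bound (Theorem \ref{thm:L2}). In particular, the ratio of the regularized Belavkin--Staszewski and Umegaki relative entropies can be arbitrarily large. Example \ref{ex:step} gives step functions for which everything is explicit.

The reason for \eqref{eq:intro-geo} is as follows. The sets $Z_0$ and $Z_1$ give the finite chain many modes that are almost empty or almost filled. Under the change from one state to the other, about $n\int_\Lambda(\nu-1)\dd m$ modes of the first kind are coupled in pairs to modes of the second kind (Theorem \ref{thm:joint}). Each pair contributes as much to the geometric divergence as an ordinary mode does, however close it is to being pure. Discontinuities of quantities of Belavkin--Staszewski type at singular states are known in fixed dimension; see, e.g., \cite{CCR}. Here such an effect accumulates along the chain and can be computed exactly.

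The computation rests on a limit theorem for products of the projections onto weighted polynomials, for weights with different supports (Theorem \ref{thm:szego}). For a single weight, the appearance of the equilibrium density is well known from the work of M\'at\'e, Nevai and Totik \cite{MNT}, Totik \cite{Totik} and Simon \cite{Simon}. The picture behind our proof is that each projection acts locally as a band-limiting operator. It comes from the bulk universality of Christoffel--Darboux kernels \cite{Lubinsky,ELS}, and we combine it with a count of phase-space volume in the spirit of Landau \cite{Landau}. The proof itself uses only textbook potential theory.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and recalls what we need about quasi-free states and equilibrium measures. Section \ref{sec:szego} contains the Szeg\H o-type theorems. In Section \ref{sec:renyi} we prove \eqref{eq:intro-geo} and \eqref{eq:intro-az} and derive their consequences. Section \ref{sec:super} is devoted to \eqref{eq:intro-super}.

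\section{Preliminaries}\label{sec:prelim}

\subsection{General}

We write $\norm{A}$ for the operator norm and $\norm{A}_2$ for the Hilbert--Schmidt norm. Spectral projections are written as $\{A\le a\}$ and $\{A\ge a\}$. A bar always denotes the complement: $\bar q:=1-q$ and $\bar Q:=I-Q$. The letter $C$ stands for positive constants that do not depend on $n$ and may change from line to line. For a sequence of operators $A=(A_n)_n$ we use the seminorm
\[
\sn{A}:=\limsup_{n\to\infty}n^{-1/2}\norm{A_n}_2,
\]
and we drop the index $n$ inside it.

For standard facts on operator monotone and operator concave functions, including the L\"owner--Heinz inequality, see \cite{Bhatia}. We also need Furuta's inequality \cite{Furuta}: if $A\ge B>0$, $s,t\ge0$, $0<u\le1$ and $u(s+t)\le1+s$, then
\begin{equation}\label{eq:furuta}
\big(A^{s/2}B^tA^{s/2}\big)^{u}\le A^{u(s+t)}.
\end{equation}

For invertible states $\rho,\sigma$, $\alpha>0$ and $z\in(0,+\infty)$, let
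\begin{align*}
\psi_{\alpha,z}(\rho\|\sigma)&:=\log\Tr\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z,\\
\psi_{\alpha,+\infty}(\rho\|\sigma)&:=\log\Tr\exp\big(\alpha\log\rho+(1-\alpha)\log\sigma\big),\\
\psi_{\alpha,\geo}(\rho\|\sigma)&:=\log\Tr\rho^{1/2}\big(\rho^{-1/2}\sigma\rho^{-1/2}\big)^{1-\alpha}\rho^{1/2},
\end{align*}
and $D_{\alpha,\gamma}:=\psi_{\alpha,\gamma}/(\alpha-1)$. At $\alpha=1$ we take the limit, which is the Umegaki relative entropy for $\gamma\in(0,+\infty]$ and the Belavkin--Staszewski relative entropy for $\gamma=\geo$. The functions $\psi_{\alpha,1}$ and $\psi_{\alpha,\geo}$ are convex in $\alpha$ and vanish at $\alpha=1$. Hence $D_{\alpha,1}$ and $D_{\alpha,\geo}$ are non-decreasing in $\alpha$.

\subsection{Toeplitz operators and fermionic systems}

We identify $f\in L^\infty(\bT)$ with the corresponding multiplication operator on $L^2(\bT)=L^2(\bT,m)$, and a polynomial $p$ with the function $x\mapsto p(e^{ix})$. Let $\cP_n\subset L^2(\bT)$ be the space of polynomials of degree less than $n$, and let $V=V_n$ be its inclusion into $L^2(\bT)$. The Toeplitz matrix of $f$ is $T_n(f):=V^*fV$. Szeg\H o's theorem states that $\frac1n\Tr\phi(T_n(f))\to\int\phi(f)\dd m$ for real $f\in L^\infty(\bT)$ and continuous $\phi$; see, e.g., \cite[Lemma 3.1]{MHOF}.

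For an operator $A$ on an $n$-dimensional Hilbert space, let $\Gamma(A):=\bigoplus_{k=0}^nA^{\wedge k}$, acting on the fermionic Fock space. If $0<Q<I$, then the gauge-invariant quasi-free state with symbol $Q$ has the density operator
\begin{equation}\label{eq:density}
\widehat\omega_Q=\frac{\Gamma(W_Q)}{\det(I+W_Q)},\qquad W_Q:=Q\bar Q^{-1}.
\end{equation}
Let $(u_i)_{i=1}^n$ be an orthonormal eigenbasis of $Q$ with eigenvalues $q_i$. The vectors $u_S:=\bigwedge_{i\in S}u_i$, $S\subseteq\{1,\dots,n\}$, form an orthonormal eigenbasis of $\widehat\omega_Q$, with eigenvalues
\begin{equation}\label{eq:eigen}
p_S=\prod_{i\in S}q_i\prod_{i\notin S}\bar q_i .
\end{equation}
The states in the Introduction are $\rho_n:=\widehat\omega_{Q_n}$ and $\sigma_n:=\widehat\omega_{R_n}$, where $Q_n:=T_n(q)$ and $R_n:=T_n(r)$. We refer to \cite[Section 2]{MM} for details. The next lemma shows that \eqref{eq:density} applies to them, and that the matrices
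\[
X_n:=W_{Q_n}^{-1/2}\,W_{R_n}\,W_{Q_n}^{-1/2}
\]
stay bounded, although $W_{Q_n}$ and $W_{R_n}$ need not.

\begin{lemma}\label{lem:basic}
For every $n$, the following hold.
\begin{enumerate}
\item The matrices $Q_n,\bar Q_n,R_n,\bar R_n$ are all at least $e^{-Cn}I$. In particular, $\sigma_n\ge e^{-Cn^2}I$.
\item $\lambda^{-1}I\le X_n\le\lambda I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There is a set $E$ of positive measure on which $q,\bar q,r,\bar r$ are bounded away from $0$. Let $p\in\cP_n$ be a unit vector. By Mahler's inequality, its $k$-th coefficient has modulus at most $\binom{n-1}{k}\exp\int\log|p|\dd m$. Thus $\int\log|p|^2\dd m\ge-n\log4$. Using Jensen's inequality on $E$, and $\log|p|^2\le|p|^2$ outside $E$, we get
\[
-n\log4\le m(E)\log\Big(\frac{1}{m(E)}\int_E|p|^2\dd m\Big)+1 .
\]
So $\int_E|p|^2\dd m\ge e^{-Cn}$, which gives the first claim. The second follows from \eqref{eq:eigen}.

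(ii) The function $\phi(t):=\lambda t/(1-t+\lambda t)$ is operator concave on $[0,1]$, and $r\le\phi(q)$ by \ref{A1}--\ref{A2}. The operator Jensen inequality gives $R_n\le V^*\phi(q)V\le\phi(Q_n)$. Since $t\mapsto t/(1-t)$ is operator monotone, $W_{R_n}\le W_{\phi(Q_n)}=\lambda W_{Q_n}$. Exchanging $q$ and $r$ gives the other bound.
\end{proof}

\subsection{Equilibrium measures}

We call $K\subseteq\bT$ \emph{admissible} if it is a non-empty finite union of closed intervals of positive length; $K=\bT$ is allowed. We identify $K$ with its image on the unit circle. Its equilibrium measure is the probability measure on $K$ with the least logarithmic energy. We use the following standard facts; see \cite{Ransford,ST}. The equilibrium measure has a density $\nu_K$ with respect to $m$, which is continuous in the interior of $K$ and vanishes outside $K$. The Green function
\[
g_K(\zeta):=\int\log|\zeta-e^{ix}|\,\nu_K(x)\dd m(x)-\log\capac K,\qquad\zeta\in\bC,
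\]
is continuous, and
\begin{equation}\label{eq:holder}
0\le g_K(\zeta)\le C\dist(\zeta,K)^{1/2}.
\end{equation}
(For one arc, this follows from the explicit conformal map of its complement, and $g_K$ decreases as $K$ grows.) The Bernstein--Walsh inequality gives
\begin{equation}\label{eq:BW}
|p(\zeta)|\le e^{ng_K(\zeta)}\max_K|p|,\qquad p\in\cP_n,\quad\zeta\in\bC.
\end{equation}

The function
\[
G_K(x,y):=g_K\big(e^{i(x+iy)}\big)+\frac y2=\int\log\Big|2\sin\frac{x+iy-u}{2}\Big|\,\nu_K(u)\dd m(u)-\log\capac K
\]
is even in $y$ and vanishes on $K\times\{0\}$. Its Laplacian is the measure $\nu_K(x)\dd x$ on the line $y=0$. By the reflection principle,
\begin{equation}\label{eq:normal}
G_K(x,y)=\tfrac12\nu_K(x)|y|+O(y^2),\qquad y\to0,
\end{equation}
locally uniformly for $x$ in the interior of $K$. Clearly $\nu_\bT=1$. If $K\ne\bT$, then $g_K$ is positive and harmonic in the unit disc, so Hopf's lemma and \eqref{eq:normal} give
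\begin{equation}\label{eq:hopf}
\nu_K>1\quad\text{in the interior of }K.
\end{equation}

After changing $q$ and $r$ on a null set, we may assume that $K_j:=\bT\setminus Z_j$ is admissible for $j=0,1$. Then $K_0\cup K_1=\bT$, $K_0\cap K_1=\Lambda$, and $\nu_j=\nu_{K_j}$.

\section{Szeg\H o-type theorems for weights with different supports}\label{sec:szego}

Let $K$ be admissible. A \emph{weight with support $K$} is a function $w\in L^\infty(\bT)$ that is positive almost everywhere on $K$ and zero almost everywhere outside $K$. Its Christoffel--Darboux projection is
\[
P_n[w]:=\sqrt w\,V\,T_n(w)^{-1}\,V^*\sqrt w ,
\]
the orthogonal projection of $L^2(\bT)$ onto the $n$-dimensional space $\sqrt w\,\cP_n$.

We compare it with the projections $S_n(t)$, $t>0$, onto the span of $\{e^{ikx}:\,|k-n/2|<tn/2\}$. These increase with $t$ and have rank $tn+O(1)$. For $f\in L^\infty(\bT)$,
\begin{equation}\label{eq:Sfacts}
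\frac1n\Tr fS_n(t)\to t\int f\dd m,\qquad\sn{fS(t)}^2=t\int|f|^2\dd m,\qquad\sn{[f,S(t)]}=0.
\end{equation}
The first two relations are immediate. The third holds for trigonometric polynomials, where the commutator has bounded rank, and it extends to $L^\infty(\bT)$ by the second.

\begin{lemma}\label{lem:local}
Let $K$ be admissible and $P_n:=P_n[1_K]$.
\begin{enumerate}
\item If $J$ is a closed interval in the interior of $K$ and $t>\max_J\nu_K$, then $\sn{(I-S(t))1_JP}=0$.
\item Let $E_\delta$ be the set of points of the unit circle at distance less than $\delta$ from a boundary point of $K$ in $\bT$. Then $\sn{1_{E_\delta}P}^2\le C\sqrt\delta$, with $C$ independent of $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p\in\cP_n$ with $\int_K|p|^2\dd m\le1$, and let $M:=\max_K|p|$. By \eqref{eq:holder} and \eqref{eq:BW}, $|p|\le CM$ within distance $n^{-2}$ of $K$. Cauchy's estimate gives $|p'|\le Cn^2M$ on $K$. So $|p|\ge M/2$ on a subinterval of $K$ of length at least $1/(Cn^2)$, whence $M\le Cn$. Thus
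\begin{equation}\label{eq:growth}
|p(\zeta)|\le Cn\,e^{ng_K(\zeta)},\qquad\zeta\in\bC.
\end{equation}

(i) Choose $t'<t$ and a smooth function $\chi$ that equals $1$ on $J$, is supported in the interior of $K$, and satisfies $\nu_K<t'$ on $\supp\chi$. By \eqref{eq:normal}, there is a $y_0>0$ such that $G_K(x,y)\le t'|y|/2$ for $x\in\supp\chi$ and $|y|\le y_0$. Let $\chi_0$ be smooth, supported in $[-y_0,y_0]$ and equal to $1$ near $0$, and put
\[
\widetilde\chi(x+iy):=\chi_0(y)\big(\chi(x)+iy\chi'(x)-\tfrac12y^2\chi''(x)\big).
\]
Then $|(\partial_x+i\partial_y)\widetilde\chi|\le Cy^2$.

Let $k$ be an integer such that $\ell:=k-n/2$ satisfies $|\ell|\ge tn/2$. For $\zeta=x+iy\in\supp\widetilde\chi$ with $\ell y\le0$, the bound \eqref{eq:growth} gives
\[
\big|p(e^{i\zeta})e^{-ik\zeta}\big|\le Cn\,e^{nG_K(x,y)+\ell y}\le Cn\,e^{-(1-t'/t)|\ell||y|}.
\]
The function $p(e^{i\zeta})e^{-ik\zeta}$ is holomorphic and $2\pi$-periodic. Green's formula on the half-cylinder $\{\ell y\le0\}$ therefore yields
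\[
\Big|\int\chi(x)p(e^{ix})e^{-ikx}\dd m(x)\Big|\le Cn\int_0^\infty y^2e^{-(1-t'/t)|\ell|y}\dd y\le\frac{Cn}{|\ell|^{3}} .
\]
Summing the squares over these $k$ shows that $\norm{(I-S_n(t))\chi P_n}^2\le Cn^{-3}$. As $P_n$ has rank $n$, we get $\sn{(I-S(t))\chi P}=0$. The claim now follows from \eqref{eq:Sfacts} and
\[
(I-S_n(t))1_JP_n=1_J(I-S_n(t))\chi P_n+[1_J,S_n(t)]\chi P_n .
\]

(ii) Let $\xi$ be one of the finitely many boundary points. By \eqref{eq:holder} and \eqref{eq:growth}, $|p|\le Cn\,e^{C_1n\sqrt\delta}$ on the disc of radius $e\delta$ around $\xi$, where $C_1>0$ depends only on $K$. Let $N:=\lceil2C_1n\sqrt\delta\rceil$. On the disc of radius $\delta$, the first $N$ terms of the Taylor series of $p$ at $\xi$ approximate $p$ up to $Cn\,e^{-C_1n\sqrt\delta}$. Hence the contraction $1_{\{|e^{ix}-\xi|<\delta\}}P_n$ is within $o(1)$ in norm of an operator of rank at most $N$. Its own rank is at most $n$, so its squared Hilbert--Schmidt norm is at most $N+o(n)$. Summing over $\xi$ proves the claim.
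\end{proof}

For a step function $\tau=\sum_jt_j1_{J_j}$, with finitely many non-overlapping intervals $J_j$ and $t_j>0$, let
\[
S_n[\tau]:=\sum_j1_{J_j}S_n(t_j)1_{J_j},\qquad\text{so that}\quad0\le S_n[\tau]\le I .
\]

\begin{lemma}\label{lem:approx}
For every admissible $K$ there are step functions $\tau_\delta$ such that $\tau_\delta\to\nu_K$ in $L^1(m)$ and $\sn{P[1_K]-S[\tau_\delta]}\to0$ as $\delta\searrow0$.
\end{lemma}

\begin{proof}
For small $\delta$, divide $K\setminus E_\delta$ into finitely many non-overlapping closed intervals $J_j$ that are short enough to allow numbers $t_j$ with $\max_{J_j}\nu_K<t_j\le\min_{J_j}\nu_K+\delta$. Let $\tau_\delta:=\sum_jt_j1_{J_j}$. Then $\tau_\delta\to\nu_K$ in $L^1(m)$, and $\int\tau_\delta\dd m\le1+\delta$. With $P_n:=P_n[1_K]$, Lemma \ref{lem:local} gives
\[
\Tr P_nS_n[\tau_\delta]=\sum_j\norm{S_n(t_j)1_{J_j}P_n}_2^2=\norm{1_{K\setminus E_\delta}P_n}_2^2-o(n)\ge(1-C\sqrt\delta)n-o(n).
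\]
Since $\norm{P_n-S_n[\tau_\delta]}_2^2\le n+\Tr S_n[\tau_\delta]-2\Tr P_nS_n[\tau_\delta]$, we obtain $\sn{P-S[\tau_\delta]}^2\le\delta+2C\sqrt\delta$.
\end{proof}

\begin{theorem}\label{thm:szego}
Let $w_1,\dots,w_k$ be weights with admissible supports $L_1,\dots,L_k$, and let $f_1,\dots,f_k\in L^\infty(\bT)$. Then
\begin{equation}\label{eq:szego}
\lim_{n\to\infty}\frac1n\Tr f_1P_n[w_1]\cdots f_kP_n[w_k]=\int f_1\cdots f_k\,\min_{1\le j\le k}\nu_{L_j}\dd m .
\end{equation}
\end{theorem}

\begin{proof}
By repeating a projection, we may assume that $k\ge2$. For step functions $\tau_1,\dots,\tau_k$,
\begin{equation}\label{eq:stepszego}
\frac1n\Tr f_1S_n[\tau_1]\cdots f_kS_n[\tau_k]\to\int f_1\cdots f_k\,\min_j\tau_j\dd m .
\end{equation}
To see this, expand the product and move all multiplication operators to the left. Each commutator has rank $O(n)$ and Hilbert--Schmidt norm $o(\sqrt n)$, hence trace norm $o(n)$. Now \eqref{eq:stepszego} follows from $S_n(t)S_n(t')=S_n(\min\{t,t'\})$ and \eqref{eq:Sfacts}.

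Choose the $\tau_j$ by Lemma \ref{lem:approx} for the sets $L_j$, and replace the factors $S_n[\tau_j]$ by $P_n[1_{L_j}]$ one at a time. By the Cauchy--Schwarz inequality, each replacement changes the normalized trace by at most $C\sn{P[1_{L_j}]-S[\tau_j]}+o(1)$. Here $C$ does not depend on $\delta$, because all the factors $S[\tau_i]$ and $P[1_{L_i}]$ are contractions with seminorm at most $\sqrt{1+\delta}$. Letting $\delta\searrow0$ proves \eqref{eq:szego} for the weights $1_{L_j}$.

It remains to show that $\sn{P[w]-P}=0$ for every weight $w$ with support $K$, where $P:=P[1_K]$. The case already proved gives
\[
\sn{fP}^2=\int|f|^2\nu_K\dd m,\qquad\sn{[f,P]}=0,\qquad f\in L^\infty(\bT).
\]
By definition, $(I-P_n[w])\sqrt w\,P_n=0$. With $f:=w^{-1/2}1_{\{w>\delta\}}$ we therefore have
\[
(I-P_n[w])1_{\{w>\delta\}}P_n=(I-P_n[w])\sqrt w\,[f,P_n].
\]
Hence $\sn{(I-P[w])P}^2\le\int_{\{w\le\delta\}}\nu_K\dd m$, which tends to $0$ with $\delta$. The two projections have the same rank, so $\norm{P_n[w]-P_n}_2^2=2\norm{(I-P_n[w])P_n}_2^2=o(n)$.
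\end{proof}

Theorem \ref{thm:szego} can be read as a substitution rule on $\bT\times(0,+\infty)$. In a product that contains at least one projection, replace each $f$ by $f(x)$, and each $P_n[w]$ by the indicator function of $\{(x,s):s<\nu_K(x)\}$, where $K$ is the support of $w$. The normalized trace then converges to the integral of the resulting function with respect to $\mathrm{d}m(x)\dd s$.

We use this rule to find the joint limit distribution of $Q_n$ and $X_n$. Let $v(x):=(\sqrt{\bar q(x)},\sqrt{q(x)})^{\mathsf T}$, a unit vector in $\bC^2$. Let $\Omega\subset\bT\times(0,+\infty)$ be the union of the four regions below, and define matrix-valued functions $\mathbf Q,\mathbf X$ on $\Omega$ by
\begin{equation}\label{eq:table}
\begin{array}{c|l|c|c}
&\text{region}&\mathbf Q&\mathbf X\\ \hline
\text{(a)}&x\in\Lambda,\ s<1&q&\kappa\\
\text{(b)}&1<s<\nu(x)&\diag(0,1)&I_2+(\kappa-1)vv^*\\
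\text{(c)}&\max\{1,\nu_1(x)\}<s<\nu_0(x)&0&r/q\\
\text{(d)}&\max\{1,\nu_0(x)\}<s<\nu_1(x)&1&\bar q/\bar r
\end{array}
\end{equation}
The matrices are $2\times2$ in region (b) and $1\times1$ elsewhere, and $\Omega$ has finite measure. On $\Lambda$,
\begin{equation}\label{eq:ratios}
\bar q+q\kappa=\frac{\bar q}{\bar r},\qquad\frac{\kappa}{\bar q+q\kappa}=\frac rq ,
\end{equation}
so the spectrum of $\mathbf X$ always lies in $[\lambda^{-1},\lambda]$.

\begin{theorem}\label{thm:joint}
Assume \ref{A1}--\ref{A2}. For every polynomial $F$ in two non-commuting variables,
\begin{equation}\label{eq:joint}
\lim_{n\to\infty}\frac1n\Tr F(Q_n,X_n)=\int_\Omega\Tr F(\mathbf Q,\mathbf X)\dd m\dd s .
\end{equation}
\end{theorem}

\begin{proof}
We drop the index $n$. Let $\Delta:=R-Q=T_n(r-q)$. The resolvent identity gives
\[
W_R-W_Q=\bar R^{-1}-\bar Q^{-1}=\bar Q^{-1}\big(\Delta+\Delta\bar R^{-1}\Delta\big)\bar Q^{-1},
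\]
and hence
\begin{equation}\label{eq:X1}
X=I+(Q\bar Q)^{-1/2}\big(\Delta+\Delta\bar R^{-1}\Delta\big)(Q\bar Q)^{-1/2}.
\end{equation}
Define $g:=(r-q)/(q\bar q)$ and $h:=(r-q)/\sqrt{q\bar q\bar r}$ on $\Lambda$, and $g:=h:=0$ elsewhere. On $\Lambda$ we have
\[
g=(\kappa-1)\,\bar r/\bar q,\qquad g+h^2=\kappa-1,
\]
so $g$ and $h$ are bounded by \eqref{eq:ratios}. Consider
\[
Y:=\begin{pmatrix}\sqrt q\,VW_Q^{-1/2}\\[2pt] \sqrt{\bar q}\,VW_Q^{1/2}\end{pmatrix}:\ \cP_n\to L^2(\bT)\oplus L^2(\bT).
\]
This is an isometry, as $Y^*Y=\bar Q+Q$. Viewing $v^*$ as a row of multiplication operators, we have $v^*Y=\sqrt{q\bar q}\,V(Q\bar Q)^{-1/2}$. So \eqref{eq:X1} becomes
\[
X=I+Y^*v\,\big(g+hP[\bar r]h\big)\,v^*Y .
\]
Write $P:=P[1]=VV^*$. From $W_Q^{-1}=Q^{-1}-I$, $W_Q=\bar Q^{-1}-I$ and $QW_Q=\bar Q^{-1}-I-Q$ we get
\begin{align*}
YY^*&=\begin{pmatrix}P[q]-\sqrt qP\sqrt q&\sqrt qP\sqrt{\bar q}\\ \sqrt{\bar q}P\sqrt q&P[\bar q]-\sqrt{\bar q}P\sqrt{\bar q}\end{pmatrix},\\[2pt]
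YQY^*&=\begin{pmatrix}\sqrt qP\bar qP\sqrt q&\sqrt qPqP\sqrt{\bar q}\\ \sqrt{\bar q}PqP\sqrt q&P[\bar q]-\sqrt{\bar q}P(1+q)P\sqrt{\bar q}\end{pmatrix},\\[2pt]
YXY^*&=YY^*+YY^*v\,\big(g+hP[\bar r]h\big)\,v^*YY^* .
\end{align*}

The map $A\mapsto YAY^*$ is multiplicative and preserves the trace. Thus the trace of a monomial in $Q$ and $X$ is the trace of the corresponding product of these three operator matrices, and we can apply the substitution rule to its entries. The weights $1,q,\bar q,\bar r$ have supports $\bT,K_0,K_1,K_1$. So $P$ is replaced by $1_{\{s<1\}}$, $P[q]$ by $1_{\{s<\nu_0\}}$, and both $P[\bar q]$ and $P[\bar r]$ by $1_{\{s<\nu_1\}}$. Recall that $\nu_j\ge1$ almost everywhere on $K_j$, and $\nu_j=0$ on $Z_j$.

For $s<1$ and $x\in\Lambda$, the three matrices become $vv^*$, $q\,vv^*$ and $\kappa\,vv^*$, which is case (a). For $s<1$ and $x\in Z_0\cup Z_1$, they all become $0$. For $s>1$, the first two become
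\[
\diag\big(1_{\{s<\nu_0\}},1_{\{s<\nu_1\}}\big)\qquad\text{and}\qquad\diag\big(0,1_{\{s<\nu_1\}}\big),
\]
and the third becomes the compression of $I_2+(g+h^21_{\{s<\nu_1\}})vv^*$ to the range of the first. If both indicators are $1$, this is case (b). If only the first is $1$, the compression is $1+\bar qg=r/q$, which is case (c). If only the second is $1$, it is $1+q(g+h^2)=\bar q/\bar r$, which is case (d). If both are $0$, there is no contribution.
\end{proof}

Formula \eqref{eq:joint} extends to every $F$ that can be approximated in norm by polynomials, uniformly over all pairs of matrices $0\le Q\le I$ and $\lambda^{-1}I\le X\le\lambda I$. By the Weierstrass theorem, this includes all expressions built from sums, products and functions of self-adjoint subexpressions, provided that each function is continuous on a fixed compact interval containing the relevant spectra.

\section{R\'enyi divergences and error exponents}\label{sec:renyi}

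\subsection{Finite dimension}

Let $0<Q,R<I$ be $n\times n$ matrices, $A:=W_Q$ and $B:=W_R$. By \cite[Lemma 4.2]{MM},
\begin{equation}\label{eq:psi}
\psi_{\alpha,\gamma}(\widehat\omega_Q\|\widehat\omega_R)=\Tr\log(I+M)-\alpha\Tr\log(I+A)-(1-\alpha)\Tr\log(I+B),
\end{equation}
where
\[
M=\begin{cases}
\big(A^{\frac\alpha{2z}}B^{\frac{1-\alpha}z}A^{\frac\alpha{2z}}\big)^z,&\gamma=z\in(0,+\infty),\\
\exp\big(\alpha\log A+(1-\alpha)\log B\big),&\gamma=+\infty,\\
A^{1/2}(A^{-1/2}BA^{-1/2})^{1-\alpha}A^{1/2},&\gamma=\geo.
\end{cases}
\]
For $X>0$ and $z\in(0,+\infty)$, let
\[
\Psi_z(Q,X):=\Tr\log\Big(I+\big(W_Q^{\frac1{2z}}XW_Q^{\frac1{2z}}\big)^z\Big)-\Tr\log(I+W_Q).
\]
The monotonicity of eigenvalues gives $|\Psi_z(Q,X)|\le nz\norm{\log X}$. With $X=A^{-1/2}BA^{-1/2}$, formula \eqref{eq:psi} yields
\begin{align}
\psi_{\alpha,\geo}(\widehat\omega_Q\|\widehat\omega_R)&=\Psi_1(Q,X^{1-\alpha})+(\alpha-1)\Psi_1(Q,X),\label{eq:psigeo}\\
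\psi_{\alpha,\alpha-1}(\widehat\omega_Q\|\widehat\omega_R)&=\Psi_{\alpha-1}(Q,X^{-1})+(\alpha-1)\Psi_1(Q,X),\qquad\alpha>1.\label{eq:psicrit}
\end{align}

For $\ep\in[0,1/2)$, put $Q^{(\ep)}:=\ep I+(1-2\ep)Q$. The next lemma controls the effect of this smoothing, however close the spectrum of $Q$ is to $0$ and $1$.

\begin{lemma}\label{lem:cont}
Let $0<Q,R<I$ be $n\times n$ matrices, $\lambda\ge1$ and $\ep\in(0,1/2)$. The following hold with constants $C,\eta>0$ that depend only on $\alpha$, $z$ and $\lambda$.
\begin{enumerate}
\item If $z\in(0,+\infty)$ and $\lambda^{-1}I\le X\le\lambda I$, then $|\Psi_z(Q^{(\ep)},X)-\Psi_z(Q,X)|\le Cn\ep^\eta$.
\item If $\alpha\in(0,+\infty)\setminus\{1\}$, $z\in(0,+\infty]$, $z>\alpha-1$ and $\lambda^{-1}W_Q\le W_R\le\lambda W_Q$, then
\[
\big|\psi_{\alpha,z}(\widehat\omega_{Q^{(\ep)}}\|\widehat\omega_{R^{(\ep)}})-\psi_{\alpha,z}(\widehat\omega_Q\|\widehat\omega_R)\big|\le Cn\ep^\eta .
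\]
\end{enumerate}
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\alpha,z,\lambda$. We write $A\asymp B$ for $C^{-1}A\le B\le CA$, and we call a matrix $G$ \emph{well conditioned} if $\norm G,\norm{G^{-1}}\le C$. By the L\"owner--Heinz inequality, $A\asymp B$ implies $A^s\asymp B^s$ for $|s|\le1$. Equivalently, $B^{-s/2}A^{s/2}$ is well conditioned for these $s$.

(i) Let $f(t):=t/(1+t)$. Write $A=W_Q=\sum_ie^{a_i}|u_i\rangle\langle u_i|$, and regard $\Psi_z$ as a function of the $a_i$, with the orthonormal basis $(u_i)$ and $X$ fixed. With $M:=(A^{1/(2z)}XA^{1/(2z)})^z$, differentiation gives
\[
\partial_{a_i}\Psi_z=\inner{u_i}{(f(M)-f(A))u_i}.
\]
We have $M^{1/z}\asymp A^{1/z}$, and therefore $M^\eta\asymp A^\eta$ with $\eta:=\min\{1,1/z\}$. Since $\eta\le1$,
\[
0\le f(M)\le M^\eta\le CA^\eta,\qquad0\le I-f(M)\le M^{-\eta}\le CA^{-\eta},
\]
and $f(A)$ obeys the same outer bounds. Hence
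\begin{equation}\label{eq:derivative}
|\inner{u_i}{(f(M)-f(A))u_i}|\le Ce^{-\eta|a_i|}.
\end{equation}
Along the path $Q^{(\ep')}$, $0\le\ep'\le\ep$, the eigenvectors are fixed, each $a_i$ moves monotonically towards $0$, and $e^{-|a_i|}$ increases by at most $4\ep$. Integrating \eqref{eq:derivative} along the path bounds the total change by $Cn(4\ep)^\eta/\eta$.

(ii) We have $W_{Q^{(\ep)}}=\phi(W_Q)$ with $\phi(t):=\frac{\ep+(1-\ep)t}{1-\ep+\ep t}$. This function is operator monotone on $[0,+\infty)$ and satisfies $\phi(\lambda t)\le\lambda\phi(t)$. So the hypothesis on $A=W_Q$ and $B=W_R$ persists along the path $(Q^{(\ep')},R^{(\ep')})$, with the same $\lambda$.

Let $M$ now be as in \eqref{eq:psi}. For finite $z$, put $T:=B^{\frac{1-\alpha}{2z}}A^{\frac\alpha{2z}}$, so that $M=(T^*T)^z$, and let $\widetilde M:=(TT^*)^z$. For $z=+\infty$, let $\widetilde M:=M$. Writing $B=\sum_ie^{b_i}|u_i'\rangle\langle u_i'|$, we get from \eqref{eq:psi}
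\[
\partial_{a_i}\psi_{\alpha,z}=\alpha\inner{u_i}{(f(M)-f(A))u_i},\qquad
\partial_{b_i}\psi_{\alpha,z}=(1-\alpha)\inner{u'_i}{(f(\widetilde M)-f(B))u'_i}.
\]
By the argument in (i), it suffices to find an $\eta\in(0,1]$ such that
\begin{equation}\label{eq:goal}
M^\eta\asymp A^\eta,\qquad\widetilde M^\eta\asymp B^\eta .
\end{equation}

\emph{The case $\alpha<1$, $z<+\infty$.} Let $\eta:=\min\{1,1/z\}$. Apply \eqref{eq:furuta} with $s=\alpha/z$, $t=(1-\alpha)/z$ and $u=z\eta$ to the pairs $\lambda A\ge B$ and $\lambda A^{-1}\ge B^{-1}$. This gives $M^\eta\asymp A^\eta$. Exchanging $A$ with $B$, and $\alpha$ with $1-\alpha$, gives $\widetilde M^\eta\asymp B^\eta$.

\emph{The case $\alpha>1$, $z<+\infty$.} Let $\theta:=(\alpha-1)/z\in(0,1)$ and $\eta:=\min\{1-\theta,1/z\}$. From $T=(B^{-\theta/2}A^{\theta/2})A^{1/(2z)}$ we get $M^{1/z}\asymp A^{1/z}$, and hence $M^s\asymp A^s$ for $0\le s\le1/z$. Let $T=UM^{1/(2z)}$ be the polar decomposition, so that $\widetilde M=UMU^*$. Then
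\[
B^{-\frac\eta2}\widetilde M^{\frac\eta2}U=B^{-\frac\eta2}\,T\,M^{-\frac{1/z-\eta}2}
=\Big(B^{-\frac{\theta+\eta}2}A^{\frac{\theta+\eta}2}\Big)\Big(A^{\frac{1/z-\eta}2}M^{-\frac{1/z-\eta}2}\Big).
\]
Both factors are well conditioned, which proves \eqref{eq:goal}.

\emph{The case $z=+\infty$.} The holomorphic function $G(\zeta):=A^\zeta B^{-\zeta}$ is well conditioned on the strip $|\mathrm{Re}\,\zeta|\le1/2$. By Cauchy's estimate,
\[
H(s):=G'(s)G(s)^{-1}=A^s(\log A-\log B)A^{-s}
\]
has norm at most $C$ for $0\le s\le1/4$. The function $L(s):=A^sM^{-s}$ satisfies $L'=(1-\alpha)HL$ and $L(0)=I$. By Gr\"onwall's inequality for $L$ and $L^{-1}$, the matrix $L(1/4)$ is well conditioned. Thus $M^{1/2}\asymp A^{1/2}\asymp B^{1/2}$, which is \eqref{eq:goal} with $\eta=1/2$.
\end{proof}

\subsection{Regularized R\'enyi divergences}

We begin with the range in which the classical formula survives.

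\begin{theorem}\label{thm:sub}
Assume \ref{A1}--\ref{A2}. For every $\alpha>0$ and every $z\in(0,+\infty]$ with $z>\alpha-1$,
\[
D^{\reg}_{\alpha,z}=\int_\Lambda d_\alpha\dd m .
\]
\end{theorem}

\begin{proof}
Let $\alpha\ne1$. The matrices $Q_n^{(\ep)}$ and $R_n^{(\ep)}$ are the Toeplitz matrices of $\ep+(1-2\ep)q$ and $\ep+(1-2\ep)r$. These symbols satisfy \eqref{eq:strict}, so \eqref{eq:classical} holds for them by \cite[Theorem 4.11]{MM}. Their likelihood ratios lie in $[\lambda^{-1},\lambda]$ by \eqref{eq:ratios}. Hence their classical divergence is at most $\log\lambda$, and it converges pointwise to $d_\alpha$ as $\ep\searrow0$. By Lemmas \ref{lem:basic} and \ref{lem:cont}(ii), the limits in $n$ and $\ep$ can be interchanged, and dominated convergence gives the claim. The case $\alpha=1$ follows because $D_{\alpha,1}$ is monotone in $\alpha$ and $\int d_\alpha\dd m$ is continuous in $\alpha$.
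\end{proof}

For the geometric divergence, and on the line $z=\alpha-1$, these two limits do not commute in general. There we smooth only $Q_n$, and keep $X_n$ fixed.

\begin{theorem}\label{thm:geo}
Assume \ref{A1}--\ref{A2}. The following regularized divergences exist, and
\begin{align}
D^{\reg}_{\alpha,\geo}&=\int_\Lambda d_\alpha\,\nu\dd m,&&\alpha>0,\label{eq:geo}\\
D^{\reg}_{\alpha,\alpha-1}&=\int_\Lambda d_\alpha\dd m+\int_\Lambda d_2\,(\nu-1)\dd m,&&\alpha>1.\label{eq:crit}
\end{align}
\end{theorem}

\begin{proof}
Fix $z\in(0,+\infty)$ and $t\in\bR$. For every $\ep\in(0,1/2)$, Theorem \ref{thm:joint} and the comment after it give
\[
\frac1n\Psi_z(Q_n^{(\ep)},X_n^t)\to\int_\Omega\Psi_z(\mathbf Q^{(\ep)},\mathbf X^t)\dd m\dd s .
\]
The integrand is bounded in modulus by $2z|t|\log\lambda$. As $\ep\searrow0$, it converges in the four regions of \eqref{eq:table} to
\[
\text{(a)}\ \log(\bar q+q\kappa^{tz}),\qquad\text{(b)}\ z\log(\bar q+q\kappa^t),\qquad\text{(c)}\ 0,\qquad\text{(d)}\ tz\log(\bar q/\bar r).
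\]
Only (b) needs an explanation. There $W:=W_{\mathbf Q^{(\ep)}}=\diag(w^{-1},w)$ with $w=(1-\ep)/\ep\to\infty$. The matrix $W^{1/(2z)}\mathbf X^tW^{1/(2z)}$ has determinant $\kappa^t$ and trace $w^{1/z}(\mathbf X^t)_{22}+o(1)$. So its eigenvalues are $o(1)$ and $w^{1/z}(\mathbf X^t)_{22}+o(1)$, and $\Psi_z$ tends to $z\log(\mathbf X^t)_{22}$. Finally, $\mathbf X^t=I_2+(\kappa^t-1)vv^*$ gives $(\mathbf X^t)_{22}=\bar q+q\kappa^t$.

By Lemma \ref{lem:cont}(i), with $\lambda^{|t|}$ in place of $\lambda$, we can interchange the limits in $n$ and $\ep$. Hence
\begin{equation}\label{eq:Psilimit}
\frac1n\Psi_z(Q_n,X_n^t)\to\int_\Lambda\Big[\log(\bar q+q\kappa^{tz})+z(\nu-1)\log(\bar q+q\kappa^t)\Big]\dd m+tz\,b,
\end{equation}
where $b$ is the integral of $\log(\bar q/\bar r)$ over region (d).

We insert \eqref{eq:Psilimit} into \eqref{eq:psigeo} and \eqref{eq:psicrit}. In both cases the multiples of $b$ cancel. By \eqref{eq:ratios},
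\[
\log(\bar q+q\kappa^{1-\alpha})+(\alpha-1)\log(\bar q+q\kappa)=\log\big(\bar q^\alpha\bar r^{1-\alpha}+q^\alpha r^{1-\alpha}\big)=(\alpha-1)d_\alpha .
\]
For \eqref{eq:psigeo}, the integrand is therefore $(\alpha-1)[d_\alpha+(\nu-1)d_\alpha]$. For \eqref{eq:psicrit}, it is
\[
(\alpha-1)d_\alpha+(\alpha-1)(\nu-1)\big[\log(\bar q+q\kappa^{-1})+\log(\bar q+q\kappa)\big]=(\alpha-1)\big[d_\alpha+(\nu-1)d_2\big].
\]
This proves \eqref{eq:crit}, and \eqref{eq:geo} for $\alpha\ne1$. The case $\alpha=1$ follows by monotonicity, as in Theorem \ref{thm:sub}.
\end{proof}

The two formulas agree at $\alpha=2$, as they must, since $D_{2,\geo}=D_{2,1}$.

\begin{cor}
Assume \ref{A1}--\ref{A2}, and that $q\ne r$ on a set of positive measure. Each of the divergences in \eqref{eq:geo} and \eqref{eq:crit} equals $\int d_\alpha\dd m$ if $Z_0$ or $Z_1$ is a null set, and is strictly larger otherwise.
\end{cor}

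\begin{proof}
This follows from Theorem \ref{thm:geo}, $\nu_\bT=1$ and \eqref{eq:hopf}.
\end{proof}

\begin{example}\label{ex:step}
Identify $\bT$ with $[-\pi,\pi)$. Fix $\delta\in(0,\pi/2)$ and two different numbers $a,b\in(0,1)$, and let
\[
(q(x),r(x)):=\begin{cases}(1,1),&|x|<\pi/2-\delta,\\ (a,b),&\pi/2-\delta\le|x|\le\pi/2+\delta,\\ (0,0),&|x|>\pi/2+\delta.\end{cases}
\]
These are two Fermi seas that differ only in a window around the Fermi points. On $\Lambda$, the function $d_\alpha$ is a positive constant $d_\alpha(a\|b)$, and $m(\Lambda)=2\delta/\pi$. We have $K_0=[-\beta,\beta]$ with $\beta:=\pi/2+\delta$, and $K_1=K_0+\pi$. The equilibrium density of the arc $K_0$ is
\[
\nu_0(x)=\frac{\cos(x/2)}{\sqrt{\sin^2(\beta/2)-\sin^2(x/2)}},
\]
which increases with $|x|$. By symmetry,
\[
N(\delta):=\int_\Lambda\nu\dd m=\frac2\pi\int_{\pi/2-\delta}^{\pi/2}\nu_0(x)\dd x
=\frac4\pi\left[\arcsin\frac{\sin\frac\pi4}{\sin(\frac\pi4+\frac\delta2)}-\arcsin\frac{\sin(\frac\pi4-\frac\delta2)}{\sin(\frac\pi4+\frac\delta2)}\right].
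\]
Thus, for $z>\alpha-1$,
\[
D^{\reg}_{\alpha,z}=\frac{2\delta}\pi\,d_\alpha(a\|b),\qquad\text{whereas}\qquad D^{\reg}_{\alpha,\geo}=N(\delta)\,d_\alpha(a\|b).
\]
For $\delta=\pi/6$ the two coefficients are $1/3$ and $\frac4\pi\arcsin\frac13\approx0.433$. As $\delta\searrow0$,
\begin{equation}\label{eq:sqrt}
N(\delta)\sim\frac4\pi(\sqrt2-1)\sqrt\delta .
\end{equation}
In particular, $D^{\reg}_{\alpha,\geo}$ is not of the form $\int F(q,r)\dd m$ for any real function $F$, since such an integral would be affine in $\delta$.
\end{example}

The square root in \eqref{eq:sqrt} is the largest possible order of the effect.

\begin{theorem}\label{thm:L2}
Assume \ref{A1}--\ref{A2}, and let $\alpha>0$. Then
\[
\norm{d_\alpha}_{L^1(m)}\le D^{\reg}_{\alpha,\geo}\le\norm{d_\alpha}_{L^2(m)} .
\]
For every $p\in[1,2)$, the ratio $D^{\reg}_{\alpha,\geo}/\norm{d_\alpha}_{L^p(m)}$ is unbounded over the pairs of different symbols that satisfy \ref{A1}--\ref{A2}.
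\end{theorem}

\begin{proof}
The lower bound holds because $\nu\ge1$ almost everywhere on $\Lambda$. The last assertion follows from Example \ref{ex:step}, where the ratio is of order $\delta^{1/2-1/p}$. Since $\nu^2\le\nu_0\nu_1$, the upper bound follows from \eqref{eq:geo} and the Cauchy--Schwarz inequality once we show that
\begin{equation}\label{eq:product}
\int\nu_0\nu_1\dd m\le1 .
\end{equation}
The functions $u_j(x):=g_{K_j}(e^{ix})$ are continuous and non-negative, and $u_0u_1=0$ because $K_0\cup K_1=\bT$. The expansion $\log|1-e^{ix}|=-\sum_{k\ne0}e^{ikx}/(2|k|)$ shows that the Fourier coefficients satisfy $\widehat\nu_j(k)=-2|k|\,\widehat u_j(k)$ for $k\ne0$. For $h>0$, let $\nu_j^h(x):=h^{-1}\int_x^{x+h}\nu_j(y)\dd y$. Parseval's formula gives
\begin{align*}
\int\nu_0^h\nu_1^h\dd m&=1+\frac4{h^2}\int\big(u_0(x+h)-u_0(x)\big)\big(u_1(x+h)-u_1(x)\big)\dd m(x)\\
&=1-\frac4{h^2}\int\big(u_0(x+h)u_1(x)+u_0(x)u_1(x+h)\big)\dd m(x)\ \le\ 1 .
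\end{align*}
As $h\searrow0$, we have $\nu_j^h\to\nu_j$ almost everywhere, and Fatou's lemma yields \eqref{eq:product}.
\end{proof}

\subsection{Error exponents and classical preparation}

The measured R\'enyi divergence $D_{\alpha,\mathrm{meas}}$ of two states is the largest classical R\'enyi divergence of the outcome distributions of a measurement on them. For $a>0$, the strong converse exponent is
\[
\mathrm{sc}_a:=\inf\Big\{\limsup_{n\to\infty}-\frac1n\log\Tr\rho_nM_n:\ \liminf_{n\to\infty}-\frac1n\log\Tr\sigma_nM_n>a\Big\},
\]
where the infimum is over sequences of tests $0\le M_n\le I$. We use three known results.
\begin{itemize}
\item Suppose that $\sigma_n\ge e^{-Cn^2}I$ for all $n$, and let $\alpha\ge1/2$. If $D^{\reg}_{\alpha,\alpha}$ exists, then $D^{\reg}_{\alpha,\mathrm{meas}}=D^{\reg}_{\alpha,\alpha}$ \cite[Corollary 4.20]{MM}.
\item Suppose the same bound on $\sigma_n$, and that $D^{\reg}_{\alpha,\alpha}$ exists, is finite and is differentiable in $\alpha$ on $(1,+\infty)$. Then $\mathrm{sc}_a=\sup_{\alpha>1}\frac{\alpha-1}\alpha[a-D^{\reg}_{\alpha,\alpha}]$ \cite[Corollary III.12 and Section IV-A]{MO}.
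\item For invertible states $\rho,\sigma$ and $\alpha\in(0,2]$, the divergence $D_{\alpha,\geo}(\rho\|\sigma)$ is the minimum of $D_\alpha(p\|p')$ over all \emph{classical preparations} \cite{Matsumoto,HM}. These consist of probability distributions $p,p'$ on a finite set and states $\tau_i$ such that $\rho=\sum_ip(i)\tau_i$ and $\sigma=\sum_ip'(i)\tau_i$.
\end{itemize}

\begin{cor}\label{cor:operational}
Assume \ref{A1}--\ref{A2}. For $\alpha\ge1/2$ we have $D^{\reg}_{\alpha,\mathrm{meas}}=\int d_\alpha\dd m$, and for every $a>0$,
\[
\mathrm{sc}_a=\sup_{\alpha>1}\frac{\alpha-1}\alpha\Big[a-\int d_\alpha\dd m\Big].
\]
For $\alpha\in(0,2]$, every sequence of classical preparations of $(\rho_n,\sigma_n)$ satisfies
\[
\liminf_{n\to\infty}\frac1nD_\alpha(p_n\|p_n')\ge\int_\Lambda d_\alpha\,\nu\dd m,
\]
and this bound is attained.
\end{cor}

\begin{proof}
The bound on $\sigma_n$ is in Lemma \ref{lem:basic}. The function $\alpha\mapsto\int d_\alpha\dd m$ is differentiable on $(1,+\infty)$, because the likelihood ratios lie in $[\lambda^{-1},\lambda]$. The claims now follow from the three results above and Theorems \ref{thm:sub} and \ref{thm:geo}.
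\end{proof}

\section{Quadratic growth for \texorpdfstring{$z<\alpha-1$}{z < alpha - 1}}\label{sec:super}

In this section we assume, besides \ref{A1}--\ref{A2}, that $Z_0$, $Z_1$ and $\{q\ne r\}$ all have positive measure. We first show that most of the modes associated with $Z_0$ have exponentially small occupation numbers. When $q$ is the indicator function of an interval, much more precise results go back to Slepian \cite{Slepian}.

\begin{lemma}\label{lem:small}
For every $\delta\in(0,m(Z_0))$ there is a $\beta>0$ such that $\Tr\{Q_n\le e^{-\beta n}\}\ge(m(Z_0)-\delta)n$ for all large $n$.
\end{lemma}

\begin{proof}
Choose a compact set $L\subset Z_0$ with $m(L)>m(Z_0)-\delta/2$. The compact sets $L$ and $K_0$ are disjoint, so some trigonometric polynomial $u$ satisfies $|u|\ge2$ on $L$ and $|u|\le1$ on $K_0$. After multiplying it by a power of $e^{ix}$, we may assume that $u$ is a polynomial, of some degree $\ell\ge1$. Let $k:=\lfloor\delta n/(2\ell)\rfloor$ and $n':=n-k\ell\ge(1-\delta/2)n$.

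By Szeg\H o's theorem, the range of $\{T_{n'}(1_L)\ge1/2\}$ has dimension $(m(L)+o(1))n'$. This is at least $(m(Z_0)-\delta)n$ for large $n$. For $p$ in this range, $u^kp\in\cP_n$ and
\[
\int q\,|u^kp|^2\dd m\le\int|p|^2\dd m\le2\int_L|p|^2\dd m\le2\cdot4^{-k}\int|u^kp|^2\dd m .
\]
The claim follows from the min-max principle.
\end{proof}

Next we show that $X_n^{-1}$ couples these modes to the modes that are at least half filled.

\begin{lemma}\label{lem:offdiag}
Let $E_n:=\{Q_n\ge1/2\}$. There are $\beta,c_1>0$ such that $F_n:=\{Q_n\le e^{-\beta n}\}$ satisfies $\norm{F_nX_n^{-1}E_n}_2^2\ge c_1n$ for all large $n$.
\end{lemma}

\begin{proof}
For $a\in(0,1/2)$, let $F_n^a:=\{Q_n\le a\}$. Choose continuous functions $0\le\phi_0\le1_{[0,a]}$ and $0\le\phi_1\le1_{[1/2,1]}$ on $[0,1]$ with $\phi_0(0)=\phi_1(1)=1$. Then
\[
\norm{F_n^aX_n^{-1}E_n}_2^2\ge\Tr\phi_0(Q_n)X_n^{-1}\phi_1(Q_n)X_n^{-1}.
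\]
Apply Theorem \ref{thm:joint} to the right-hand side. The integrand is non-negative, and in region (b) it equals $|(\mathbf X^{-1})_{12}|^2$. Hence
\[
\liminf_{n\to\infty}\frac1n\norm{F_n^aX_n^{-1}E_n}_2^2\ge c_0:=\int_\Lambda(\nu-1)(\kappa^{-1}-1)^2q\bar q\dd m .
\]
The constant $c_0$ does not depend on $a$, and it is positive by \eqref{eq:hopf}.

By Szeg\H o's theorem, $\limsup_n\frac1n\Tr F_n^a\le m(\{q\le a\})$, which tends to $m(Z_0)$ as $a\searrow0$. By Lemma \ref{lem:small}, we can therefore choose $a$ and $\beta$ so that $F_n\le F_n^a$ and $\Tr(F_n^a-F_n)\le c_0n/(4\lambda^2)$ for large $n$. Since $\norm{X_n^{-1}}\le\lambda$,
\[
\norm{F_nX_n^{-1}E_n}_2^2\ge\norm{F_n^aX_n^{-1}E_n}_2^2-\lambda^2\Tr(F_n^a-F_n)\ge c_0n/2
\]
for large $n$.
\end{proof}

\begin{theorem}\label{thm:super}
Assume \ref{A1}--\ref{A2}, and that $Z_0$, $Z_1$ and $\{q\ne r\}$ have positive measure. For every $\alpha>1$ and $0<z<\alpha-1$, there are $c,C>0$ such that for all large $n$,
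\[
cn^2\le D_{\alpha,z}(\rho_n\|\sigma_n)\le Cn^2 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from $\sigma_n\ge e^{-Cn^2}I$ and $\Tr\rho_n^\alpha\le1$. For the lower bound, let $n$ be large and drop the index $n$. By \eqref{eq:density} and Lemma \ref{lem:basic}, the operator
\[
L:=\rho^{1/2}\sigma^{-1}\rho^{1/2}=\frac{\det(I+W_R)}{\det(I+W_Q)}\,\Gamma(X^{-1})
\]
has its spectrum in $[\lambda^{-2n},\lambda^{2n}]$. We use the eigenvectors $u_S$ and the eigenvalues $p_S$ of $\rho$ from \eqref{eq:eigen}, and $E,F,\beta,c_1$ from Lemma \ref{lem:offdiag}. Let $S_E:=\{i:q_i\ge1/2\}$ and $S_F:=\{i:q_i\le e^{-\beta n}\}$. The vector $\xi:=u_{S_E}$ has the eigenvalue $p_{S_E}\ge2^{-n}$.

The unit vector $\xi':=L\xi/\norm{L\xi}$ is the wedge product of an orthonormal basis of $\ran(X^{-1}E)$. The projection $\Pi$ onto this subspace satisfies $\Pi\ge\lambda^{-2}X^{-1}EX^{-1}$. So the expected number of particles in $\ran F$, in the state $\xi'$, is
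\[
\sum_S|S\cap S_F|\,|\inner{u_S}{\xi'}|^2=\Tr F\Pi\ge\lambda^{-2}c_1n=:2c_2n .
\]
Since $|S\cap S_F|\le n$, the sets $S$ with $|S\cap S_F|\ge c_2n$ carry total weight at least $c_2$. One of them has weight at least $c_22^{-n}$. For this $S$,
\begin{equation}\label{eq:goodS}
p_S\le e^{-\beta c_2n^2},\qquad|\inner{u_S}{L\xi}|^2\ge c_22^{-n}\lambda^{-4n}.
\end{equation}

Let $\theta:=\min\{2,(\alpha-1)/z\}\in(1,2]$. By the Cauchy--Schwarz inequality, the concavity of $t\mapsto t^{2-\theta}$, and the bound $p_S\inner{u_S}{\sigma^{-1}u_S}=\inner{u_S}{Lu_S}\le\lambda^{2n}$, we have
\[
|\inner{u_S}{L\xi}|^2\le p_S\,|\inner{u_S}{\sigma^{-1}\xi}|^2
\le p_S\inner{u_S}{\sigma^{-(2-\theta)}u_S}\inner{\xi}{\sigma^{-\theta}\xi}
\le\lambda^{2n}\,p_S^{\theta-1}\inner{\xi}{\sigma^{-\theta}\xi}.
\]
Together with \eqref{eq:goodS}, this gives
\[
\log\inner{\xi}{\sigma^{-\theta}\xi}\ge(\theta-1)\beta c_2n^2-Cn .
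\]
Finally, $\sigma^{(1-\alpha)/z}\ge\sigma^{-\theta}$, and $\Tr A^z\ge\norm{A}^z\ge\inner{\xi}{A\xi}^z$ for every $A\ge0$. Hence
\[
\psi_{\alpha,z}(\rho\|\sigma)\ge\alpha\log p_{S_E}+z\log\inner{\xi}{\sigma^{-\theta}\xi}\ge z(\theta-1)\beta c_2n^2-Cn ,
\]
which proves the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} K.~M.~R. Audenaert and N.~Datta. $\alpha$-$z$-R\'enyi relative entropies. \emph{J. Math. Phys.} 56, 022202, 2015.

\bibitem{BS} V.~P. Belavkin and P.~Staszewski. $C^*$-algebraic generalization of relative entropy and entropy. \emph{Ann. Inst. H. Poincar\'e A} 37, 51--58, 1982.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BMMZ} G.~Bunth, G.~Mar\'oti, M.~Mosonyi and Z.~Zimbor\'as. Super-exponential distinguishability of correlated quantum states. \emph{Lett. Math. Phys.} 113, 7, 2023. arXiv:2203.16511.

\bibitem{CCR} \'A.~Capel and P.~Costa Rico. Geodesic quantum $f$-divergences. arXiv:2608.15833, 2026.

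\bibitem{ELS} B.~Eichinger, M.~Luki\'c and B.~Simanek. An approach to universality using Weyl $m$-functions. arXiv:2108.01629, 2021.

\bibitem{Furuta} T.~Furuta. $A\ge B\ge0$ assures $(B^rA^pB^r)^{1/q}\ge B^{(p+2r)/q}$ for $r\ge0$, $p\ge0$, $q\ge1$ with $(1+2r)q\ge p+2r$. \emph{Proc. Amer. Math. Soc.} 101, 85--88, 1987.

\bibitem{HM} F.~Hiai and M.~Mosonyi. Different quantum $f$-divergences and the reversibility of quantum operations. \emph{Rev. Math. Phys.} 29, 1750023, 2017.

\bibitem{Landau} H.~J. Landau. On Szeg\H o's eigenvalue distribution theorem and non-Hermitian kernels. \emph{J. Anal. Math.} 28, 335--357, 1975.

\bibitem{Lubinsky} D.~S. Lubinsky. Universality limits in the bulk for arbitrary measures on compact sets. \emph{J. Anal. Math.} 106, 373--394, 2008.

\bibitem{MM} G.~Mar\'oti-Zareczky and M.~Mosonyi. R\'enyi divergences and binary state discrimination error exponents for fermionic quasi-free states. arXiv:2605.31379, 2026.

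\bibitem{MNT} A.~M\'at\'e, P.~Nevai and V.~Totik. Szeg\H o's extremum problem on the unit circle. \emph{Ann. of Math.} 134, 433--453, 1991.

\bibitem{Matsumoto} K.~Matsumoto. A new quantum version of $f$-divergence. arXiv:1311.4722, 2013.

\bibitem{MHOF} M.~Mosonyi, F.~Hiai, T.~Ogawa and M.~Fannes. Asymptotic distinguishability measures for shift-invariant quasi-free states of fermionic lattice systems. \emph{J. Math. Phys.} 49, 072104, 2008. arXiv:0802.0567.

\bibitem{MO} M.~Mosonyi and T.~Ogawa. Two approaches to obtain the strong converse exponent of quantum hypothesis testing for general sequences of quantum states. \emph{IEEE Trans. Inform. Theory} 61, 6975--6994, 2015. Numbering as in arXiv:1407.3567.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

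\bibitem{Simon} B.~Simon. Weak convergence of CD kernels and applications. \emph{Duke Math. J.} 146, 305--330, 2009. arXiv:0707.2578.

\bibitem{Slepian} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case. \emph{Bell Syst. Tech. J.} 57, 1371--1430, 1978.

\bibitem{Totik} V.~Totik. Asymptotics for Christoffel functions for general measures on the real line. \emph{J. Anal. Math.} 81, 283--303, 2000.

\end{thebibliography}

\end{document}
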